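# Reformulating Distributionally Robust Constraints with One Separating Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiesemann, Kuhn and Sim reformulate a worst-case expectation constraint as a finite conic system when the constraint function is convex and piecewise affine and the ambiguity set prescribes means and the probabilities of strictly nested confidence sets. Their proof combines duality for moment problems with conic duality. We give a short proof that needs neither. For nonempty confidence sets inside a bounded support, one separating hyperplane turns infeasibility of the system into a distribution that reaches the threshold. This proves the reformulation, without any constraint qualification, at every threshold other than the worst-case expectation itself. At that threshold we show that the original statement can fail. We prove it there for polyhedral cones and, for general cones, under two qualifications that the original proof uses implicitly, neither of which can be dropped.

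**Keywords.** Distributionally robust optimization, nested confidence sets, theorems of the alternative.

## 1 Introduction

A decision maker who has only partial knowledge of the distribution of a random vector $\tilde\xi$ can collect the plausible distributions in an *ambiguity set* $\mathcal P$ and require that

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[v(\tilde\xi)]\le w, \tag{1}$$

where $v$ is the cost of her decision and $w$ is a threshold. Since (1) ranges over measures, it has to be reformulated before a solver can process it. The main theorem of Wiesemann, Kuhn and Sim [8, Theorem 1] does this for an expressive class of ambiguity sets, and it replaces (1) with finitely many conic constraints.

The proof in [8] has three stages. It dualizes an infinite-dimensional moment problem using a theorem of Shapiro [6, Proposition 3.4]. It then splits the resulting semi-infinite constraint over nonconvex cells and convexifies each cell. Finally, it applies strong conic duality for every confidence set and every affine piece of $v$.

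We start from the conic system instead. The data for which it is solvable form a finite-dimensional convex cone. If the given data lie outside this cone, then the coefficients of a separating hyperplane are the masses and first moments of a distribution. Moving each mass to the two ends of a chord places that distribution in $\mathcal P$.

Our contributions are the following.

1. For the model of [8], with nonempty and strictly nested confidence sets inside a bounded support, we show by this argument that (1) and the conic system are equivalent whenever (1) is not tight. No Slater-type condition is needed.
2. We settle the tight case by passing to a limit, provided that the cones are polyhedral or that two constraint qualifications hold. These qualifications ask no more than the duality theorems invoked in [8].
3. We show by examples that neither qualification can be omitted. The theorem of [8] is therefore false as literally stated in the tight case, and what we prove in that case is a corrected statement.

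Separation arguments for moment problems are classical, see Isii [4]. Closest to our work are two finite reductions for ambiguity sets with support and moment constraints. Han *et al.* [2] start from the Richter–Rogosinski theorem, merge atoms into their barycenters, and optimize over masses and first moments. Zhen *et al.* [9], building on Hanasusanto *et al.* [3], replace semi-infinite duality with a duality theory for finite convex programs involving conjugates and perspectives. They also show that boundedness can replace a Slater condition in closing the duality gap. Our use of masses, first moments and boundedness follows these papers, and our chord construction is the primal counterpart of the observation in [8] that a convex function is maximized on the boundary of a confidence set. Our simplification is to obtain the distribution directly from the conic system, so that no reduction theorem, intermediate optimization problem or strong duality theorem is required.

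In more recent work, Tian and Zeng [7, Theorem 2] restate a version of the result with a single support set under explicit Slater conditions, and they prove it by two successive dualizations. Bertsimas *et al.* [1] study an alternative ambiguity set that allows for weak nesting, which we do not consider.

Section 2 presents the model, the theorem and the examples. The theorem is proved in the appendix.

**Notation.** A cone is proper if it is closed, convex and pointed and has an interior point. The dual of a cone $\mathcal K$ is $\mathcal K^*$. We write $A\Subset B$ for $A\subseteq\operatorname{int}B$, and we set $\sup\emptyset=-\infty$.

## 2 Distributionally Robust Constraints

Let $\mathcal I=\{1,\dots,I\}$ and $\mathcal L=\{1,\dots,L\}$. The ambiguity set $\mathcal P$ consists of the probability distributions $\mathbb P$ on $\mathbb R^n$, $n\ge1$, that satisfy

$$\mathbb E_{\mathbb P}[G\tilde\xi]=b,\qquad \underline p_i\le\mathbb P[\tilde\xi\in\mathcal C_i]\le\overline p_i\quad\forall i\in\mathcal I. \tag{2}$$

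Here $0\le\underline p_i\le\overline p_i\le1$, and $\mathcal C_i=\{\xi: c_i-H_i\xi\in\mathcal K_i\}$ for a proper cone $\mathcal K_i$. The expectation condition may be absent. We label the regularity conditions as in [8].

**(C1)** The set $\mathcal C_I$ is bounded, $\underline p_I=\overline p_I=1$, and each $\mathcal C_i$ is a nonempty subset of $\mathcal C_I$.

**(C2)** Some $\mathbb P\in\mathcal P$ satisfies both probability bounds strictly for every $i$ with $\underline p_i<\overline p_i$.

**(C3)** We have $v(\xi)=\max_{l\in\mathcal L}\{a_l^\top\xi+\alpha_l\}$.

**(N)** Any two confidence sets with indices $i\ne j$ are disjoint or satisfy $\mathcal C_i\Subset\mathcal C_j$ or $\mathcal C_j\Subset\mathcal C_i$.

The last clause of (C1) is tacit in [8], whose proof partitions $\mathcal C_I$ into $I$ nonempty cells; see also Remark 1. We list (C2) for comparison only.

### 2.1 Conic Reformulation under Strict Nesting

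Let $\mathcal A(i)=\{j\in\mathcal I:\mathcal C_i\subseteq\mathcal C_j\}$. Consider the following system in the variables $\beta$ (free), $\kappa,\lambda\in\mathbb R^I_+$ and $\phi_{il}\in\mathcal K_i^*$:

$$b^\top\beta+\sum_{j\in\mathcal I}\big(\overline p_j\kappa_j-\underline p_j\lambda_j\big)\le w, \tag{3a}$$

$$c_i^\top\phi_{il}+\alpha_l\le\sum_{j\in\mathcal A(i)}(\kappa_j-\lambda_j)\qquad\forall i\in\mathcal I,\ l\in\mathcal L, \tag{3b}$$

$$H_i^\top\phi_{il}+G^\top\beta=a_l\qquad\forall i\in\mathcal I,\ l\in\mathcal L. \tag{3c}$$

This is the system of [8, Theorem 1] for a fixed decision $\mathbf x$. In the notation used there, $\xi=(\mathbf z,\mathbf u)$, $G=[\mathbf A,\mathbf B]$, $H_i=[\mathbf C_i,\mathbf D_i]$, $a_l=(\mathbf S_l^\top\mathbf x+\mathbf t_l,\mathbf 0)$ and $\alpha_l=\mathbf s_l^\top\mathbf x+t_l$.

The next two qualifications matter only if (1) is tight and some cone is not polyhedral.

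**(S1)** For each non-polyhedral $\mathcal K_i$ there is a point $\xi_i$ with $c_i-H_i\xi_i\in\operatorname{int}\mathcal K_i$.

**(S2)** There is $\epsilon>0$ such that the ambiguity set is nonempty whenever $b$ is replaced with $b+G\delta$, $\|\delta\|_2\le\epsilon$.

The proof in [8] relies on both. Its Lemma 1 treats all confidence sets as strictly feasible, which implies (S1). The interiority condition behind [6, Proposition 3.4] requires feasibility under all small perturbations of the right-hand sides, which implies (S2). If there is no expectation condition, then (S2) only says that $\mathcal P\ne\emptyset$, and it follows from (C2).

**Theorem 1 (Conic Reformulation).** *Assume (C1), (C3) and (N).*

*(i) If (3) is solvable, then (1) holds.*

*(ii) If (3) is not solvable, then $\mathbb E_{\mathbb P}[v(\tilde\xi)]\ge w$ for some $\mathbb P\in\mathcal P$.*

*(iii) If all cones $\mathcal K_i$ are polyhedral, or if (S1) and (S2) hold, then (1) holds if and only if (3) is solvable.*

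By (i) and (ii), the conditions (C1), (C3) and (N) alone imply

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[v(\tilde\xi)]=\inf\{w:\text{(3) is solvable}\},$$

even if $\mathcal P$ is empty. The additional hypotheses in (iii) only ensure that a finite infimum is attained.

**Remark 1 (Confidence Sets outside the Support).** Under (C2), the last clause of (C1) can be weakened to the requirement that all $\mathcal C_i$ be nonempty and bounded. The maximal confidence sets are then pairwise disjoint, and one of them contains $\mathcal C_I$. Condition (C2) forces both probability bounds to equal 1 for that set and 0 for the others. Summing the last constraint of (5) over the maximal sets thus gives (6), and the rest of the proof is unchanged.

Empty or unbounded sets cannot be admitted. Take $\mathcal C_2=[-1,1]$, $v(\xi)=-\xi$ and no expectation condition. If $\mathcal C_1=\{\xi:0\cdot\xi\le-1\}$ has probability 0, or if $\mathcal C_1=\{\xi:\xi\le2\}$ has probability 1, then (3c) is unsolvable regardless of $w$.

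### 2.2 The Need for Constraint Qualifications

In both examples below, $I=L=1$, $\underline p_1=\overline p_1=1$, $w=0$, and $\mathcal K_1=\mathcal K_1^*=\{s\in\mathbb R^3:(s_1^2+s_2^2)^{1/2}\le s_3\}$. We write $(\phi_1,\phi_2,\phi_3)$ for the only conic variable. Both examples satisfy (C1)–(C3), (N) and the constraint (1), but (3) has no solution.

**Example 1 (Only (S1) Fails).** Let $c_1-H_1\xi=(\xi,1,1)$ and $v(\xi)=\xi$, with no expectation condition. Then $\mathcal C_1=\{0\}$, and (1) holds with equality. System (3) requires $\phi_1=-1$ and $\phi_2+\phi_3\le0$. This is impossible since $\phi_3\ge(1+\phi_2^2)^{1/2}>|\phi_2|$.

**Example 2 (Only (S2) Fails).** Let $\xi=(z_1,z_2)$ and $c_1-H_1\xi=(z_1,z_2,1)$, so that $\mathcal C_1$ is the unit disk. Impose $\mathbb E_{\mathbb P}[\tilde z_1]=1$ and let $v(\xi)=z_2$. The only member of $\mathcal P$ is the point mass at $(1,0)$, and (1) holds with equality. System (3) requires $\phi_1=\beta$, $\phi_2=-1$ and $\beta+\phi_3\le0$. This is impossible since $\phi_3\ge(\beta^2+1)^{1/2}>|\beta|$.

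## Appendix A: Proofs

We use three textbook facts in finite dimensions [5, §§11, 14, 19].

- If $d$ lies outside a nonempty convex set $\Gamma$, closed or not, then some nonzero linear functional $f$ satisfies $f\le f(d)$ on $\Gamma$.
- A closed convex cone satisfies $\mathcal K^{**}=\mathcal K$.
- Duals of polyhedral cones and projections of polyhedra are polyhedral, and hence closed. This is needed only for (iii).

**Proof of Theorem 1 (i).** Fix a solution of (3) and a point $\xi\in\mathcal C_I$. By (N), the confidence sets containing $\xi$ form a chain. If $\mathcal C_i$ is the smallest of them, then $\xi\in\mathcal C_j$ exactly when $j\in\mathcal A(i)$. Since $\phi_{il}^\top(c_i-H_i\xi)\ge0$, the constraints (3c) and (3b) give

$$a_l^\top\xi+\alpha_l\;\le\;\beta^\top G\xi+c_i^\top\phi_{il}+\alpha_l\;\le\;\beta^\top G\xi+\sum_{j\in\mathcal I}(\kappa_j-\lambda_j)\mathbf 1_{[\xi\in\mathcal C_j]}.$$

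Maximize over $l$ and take expectations under any $\mathbb P\in\mathcal P$. By (2) and (3a), we obtain $\mathbb E_{\mathbb P}[v(\tilde\xi)]\le w$. $\square$

**Proof of Theorem 1 (ii).** Let $\Gamma$ be the convex cone of all tuples $(w',(\alpha'_{il},a'_{il})_{i,l})$ for which (3) is solvable with $w',\alpha'_{il},a'_{il}$ in place of $w,\alpha_l,a_l$. The given data lie outside $\Gamma$. Since $\Gamma$ is a cone, separation yields $(\tau,(m_{il},y_{il})_{i,l})\ne0$ with

$$\sum_{i,l}\big(m_{il}\alpha'_{il}+y_{il}^\top a'_{il}\big)-\tau w'\;\le\;0\;\le\;\sum_{i,l}\big(m_{il}\alpha_l+y_{il}^\top a_l\big)-\tau w \tag{4}$$

for all tuples in $\Gamma$.

Any choice of $\beta$, of $\kappa,\lambda\ge0$, of $\phi_{il}\in\mathcal K_i^*$ and of slacks $r_{il}\ge0$ in (3b) defines a tuple in $\Gamma$ for which (3a) is tight. Set $q_j=\sum_{i:\,j\in\mathcal A(i)}\sum_l m_{il}$. At this tuple, the left-hand side of (4) equals

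$$-\sum_{i,l}r_{il}m_{il}-\sum_{i,l}\phi_{il}^\top(m_{il}c_i-H_iy_{il})+\beta^\top\Big(G\sum_{i,l}y_{il}-\tau b\Big)+\sum_j\kappa_j(q_j-\tau\overline p_j)+\sum_j\lambda_j(\tau\underline p_j-q_j).$$

Letting one variable at a time be nonzero, we find that for all $i,j,l$,

$$m_{il}\ge0,\qquad m_{il}c_i-H_iy_{il}\in\mathcal K_i,\qquad G\sum_{i,l}y_{il}=\tau b,\qquad\tau\underline p_j\le q_j\le\tau\overline p_j. \tag{5}$$

By (C1), the last constraint for $j=I$ reads

$$\sum_{i,l}m_{il}=\tau. \tag{6}$$

If $m_{il}=0$, then $-H_iy_{il}\in\mathcal K_i$, so that $\mathcal C_i+y_{il}\subseteq\mathcal C_i$. This forces $y_{il}=0$ because $\mathcal C_i$ is nonempty and bounded. Hence $\tau>0$, as otherwise all coefficients would vanish, and we rescale to $\tau=1$.

If $m_{il}>0$, then $y_{il}/m_{il}\in\mathcal C_i$ by (5). A line through this point meets the compact convex set $\mathcal C_i$ in a segment, possibly a single point, whose endpoints lie on the boundary of $\mathcal C_i$. Let $\mathbb P_{il}$ be the distribution on these endpoints with mean $y_{il}/m_{il}$, and set $\mathbb P=\sum m_{il}\mathbb P_{il}$, omitting the terms with $m_{il}=0$.

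A boundary point of $\mathcal C_i$ belongs to $\mathcal C_j$ exactly when $j\in\mathcal A(i)$, since by (N) every other $\mathcal C_j$ misses $\mathcal C_i$ or lies in its interior. Thus $\mathbb P[\tilde\xi\in\mathcal C_j]=q_j$ and $\mathbb E_{\mathbb P}[\tilde\xi]=\sum_{i,l}y_{il}$, and (5) and (6) show that $\mathbb P\in\mathcal P$. Bounding $v$ from below by its $l$-th piece under $\mathbb P_{il}$ and using (4), we conclude that

$$\mathbb E_{\mathbb P}[v(\tilde\xi)]\ge\sum_{i,l}\big(m_{il}\alpha_l+y_{il}^\top a_l\big)\ge w.\qquad\square$$

**Proof of Theorem 1 (iii).** In view of (i), we assume (1) and show that (3) is solvable. By (ii), for each $k\ge1$ the system has a solution $(\beta^k,\kappa^k,\lambda^k,\phi^k)$ at the threshold $w+1/k$.

Let $\hat\phi$ collect the variables $\phi_{il}$ whose cone is not polyhedral. Apart from the closed cone constraints on $\hat\phi$, system (3) defines a polyhedron in the threshold and the variables. Its projection onto the threshold and $\hat\phi$ is closed. It therefore suffices to choose the solutions so that $\hat\phi^k$ is bounded, and to pass to a convergent subsequence. If all cones are polyhedral, there is nothing to bound. Otherwise, assume (S1) and (S2).

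Replacing $b$ with $b+G\delta$ only adds $\delta^\top G^\top\beta^k$ to the left-hand side of (3a). Hence (S2) and part (i), applied to the perturbed ambiguity set, give

$$\min_{\xi\in\mathcal C_I}v(\xi)\le w+1+\delta^\top G^\top\beta^k\qquad\text{whenever }\|\delta\|_2\le\epsilon.$$

Thus $G^\top\beta^k$ is bounded, and by (3c) so is $H_i^\top\phi_{il}^k$.

Next, apply (ii) to the function $\|\xi\|_\infty$, with no expectation condition and a threshold above $\max_{\mathcal C_I}\|\xi\|_\infty$. The corresponding system is solvable, so by (3c) the cone $H_i^\top\mathcal K_i^*$ contains all coordinate vectors and their negatives. Nonnegative combinations of fixed preimages give a bounded sequence $\psi^k_{il}\in\mathcal K_i^*$ with $H_i^\top\psi^k_{il}=H_i^\top\phi^k_{il}$. Replacing $\phi^k_{il}$ with $\psi^k_{il}$ whenever this lowers $c_i^\top\phi^k_{il}$ preserves (3) and makes $c_i^\top\phi^k_{il}$ bounded above.

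Finally, by (S1) each non-polyhedral $\mathcal K_i$ contains a ball of some radius $\rho>0$ around $c_i-H_i\xi_i$. Since $\phi^k_{il}\in\mathcal K_i^*$, we have

$$\rho\|\phi^k_{il}\|_2\le c_i^\top\phi^k_{il}-\xi_i^\top H_i^\top\phi^k_{il}.$$

The right-hand side is bounded above, so $\hat\phi^k$ is bounded. $\square$
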